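\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,parskip}

\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{A short Lanczos-based analysis of relaxed gradient iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chehab, Kemlin, Raydan and Saad described how the Rayleigh quotients of the relaxed steepest descent (SD) method evolve when the residual is supported by two eigenvectors. We give a short proof of their theorem that uses no eigenvector coordinates. In an orthonormal basis whose first vector is the current residual, the trace and the determinant of a $2\times2$ matrix supply all that is needed, and the recurrence is one evaluation of a quadratic form. The proof applies unchanged to the minimal residual (MR) method. It also leads to the exact set of relaxation parameters for which the quotients always converge.
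\end{abstract}

{\small
{\bf Keywords:} Gradient-type methods, relaxation, Rayleigh quotient, Lanczos method

{\bf AMS Subject Classification:} 65F10, 65K05, 90C20}

\section{Introduction}

Consider the problem
\begin{equation}\label{quad}
\min_{x\in\R^n} f(x),\qquad f(x)=\tfrac12x^\top Ax-b^\top x,
\end{equation}
where $A$ is symmetric positive definite, with extreme eigenvalues $\lambda_1<\lambda_n$ and associated eigenvectors $u_1,u_n$. Given $\sigma\in(0,2)$, a relaxed gradient-type method computes
\begin{equation}\label{scheme}
x_{k+1}=x_k-\sigma\alpha_kg_k,\qquad g_k=Ax_k-b .
\end{equation}
The steplength is $\alpha_k=g_k^\top g_k/g_k^\top Ag_k$ for steepest descent (SD), and $\alpha_k=g_k^\top Ag_k/g_k^\top A^2g_k$ for the minimal residual (MR) method. In both cases $1/\alpha_k$ is a Rayleigh quotient of $A$.

For $\sigma=1$, Akaike \cite{Akaike} explained the zigzag of SD by regarding the squared eigencomponents of the normalized gradient as a probability distribution. Pronzato, Wynn and Zhigljavsky \cite{PWZ06} extended this analysis to a family of methods containing MR, through a recurrence on the moments of the distribution. Relaxation changes the picture. It can speed up convergence considerably \cite{RS}, and it produces period doubling and chaos already in dimension two; see \cite[Chapter 7]{PWZ00} and \cite[Remark 3]{PWZ06}. Haycroft, Pronzato, Wynn and Zhigljavsky \cite{HPWZ08,HPWZ09} studied such iterations by means of optimal experimental design.

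More recently, Chehab, Kemlin, Raydan and Saad \cite{CKRS} combined \eqref{scheme} with Lanczos projections. The main result of their analysis, \cite[Theorem 5.5]{CKRS}, concerns SD in the plane spanned by $u_1$ and $u_n$. It gives a recurrence for the Rayleigh quotients, a criterion for them to oscillate around $\sigma(\lambda_1+\lambda_n)/2$, and their possible limits. Its proof rests on a three-part lemma, which solves for the squared eigencomponents, derives two expressions for the next quotient, and bounds the normalization factor by a trigonometric argument. The two expressions are then combined and the eigencomponents are eliminated again.

In this note we prove the whole theorem without these steps and without higher moments. We work in the basis that the Lanczos process builds from the current residual. This basis is classical \cite{Saad}. What makes it useful here is that the matrix of the iteration can be written down from its trace and determinant, and that the next residual is simply one of its columns.

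Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:further}, on which the proof does not depend, collects some further results.

\section{Preliminaries on the normalized iteration}\label{sec:prelim}

\textbf{A common setting for SD and MR.} As in \cite{PWZ06}, we treat both methods at once by a choice of inner product: $(x,y)=x^\top y$ for SD and $(x,y)=x^\top Ay$ for MR. In either case $A$ is self-adjoint. Norms, angles and orthogonality refer to this inner product. Set
\[
r_k=-\frac{g_k}{\|g_k\|},\qquad \mu_k=(Ar_k,r_k)=\frac1{\alpha_k}\in[\lambda_1,\lambda_n],\qquad \gamma=\frac{\lambda_1+\lambda_n}2 .
\]
The quotient $\mu_k$ is denoted by $\bar\lambda_{\beta,k}$ in \cite{CKRS}. Since $g_{k+1}=(I-\sigma\alpha_kA)g_k$, we have
\begin{equation}\label{power}
s_kr_{k+1}=\Big(\frac{\mu_k}\sigma I-A\Big)r_k,\qquad s_k=\Big\|\Big(\frac{\mu_k}\sigma I-A\Big)r_k\Big\| .
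\end{equation}

\textbf{The two-dimensional iteration.} By this we mean the case where $r_0$, and therefore every $r_k$, lies in the invariant plane $P={\rm span}\{u_1,u_n\}$. Then $\lambda_1<\mu_k<\lambda_n$ unless $r_k$ is an eigenvector. Note that $s_k=0$ only if $\sigma=1$ and $r_k$ is an eigenvector, in which case $x_{k+1}$ solves \eqref{quad}. When $\sigma=1$ we therefore assume that $r_0$ is not an eigenvector; the proof below shows that no later $r_k$ is one.

\section{A short analysis of the relaxed iteration}\label{sec:main}

For SD, the following statement is \cite[Theorem 5.5]{CKRS}. We make explicit the nondegeneracy conditions that its strict inequalities require.

\begin{theorem}\label{thm:main}
Consider a two-dimensional SD or MR iteration with $\sigma\in(0,2)$.
\begin{itemize}
\item[(a)] The Rayleigh quotients satisfy
\begin{equation}\label{rec}
\mu_{k+1}=\mu_k-2\Big(\frac{\mu_k}\sigma-\gamma\Big)\frac{(\lambda_n-\mu_k)(\mu_k-\lambda_1)}{s_k^2}.
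\end{equation}
Hence, if $r_k$ is not an eigenvector, $\mu_{k+1}<\mu_k$ when $\mu_k>\sigma\gamma$, and $\mu_{k+1}>\mu_k$ when $\mu_k<\sigma\gamma$.

\item[(b)] Equivalently,
\begin{equation}\label{rec2}
\frac{\mu_{k+1}}\sigma-\gamma=\Big(\frac{\mu_k}\sigma-\gamma\Big)\left[1-2\,\frac{(\lambda_n-\mu_k)(\mu_k-\lambda_1)}{\sigma s_k^2}\right].
\end{equation}
If $\mu_k\ne\sigma\gamma$, then $\mu_k$ and $\mu_{k+1}$ lie on opposite sides of $\sigma\gamma$ exactly when
\begin{equation}\label{side1}
\sigma s_k^2<2(\lambda_n-\mu_k)(\mu_k-\lambda_1).
\end{equation}
If $r_k$ is not an eigenvector, \eqref{side1} is equivalent to
\begin{equation}\label{side2}
\frac{(\mu_k/\sigma-\lambda_1)^2}{\mu_k-\lambda_1}+\frac{(\lambda_n-\mu_k/\sigma)^2}{\lambda_n-\mu_k}<\frac{2(\lambda_n-\lambda_1)}\sigma .
\end{equation}
For $\sigma=1$ these inequalities hold at every step, and $\mu_{k+1}-\gamma=-(\mu_k-\gamma)$.

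\item[(c)] If $\sigma\ge2\lambda_n/(\lambda_1+\lambda_n)$, then $(\mu_k)$ converges. For any $\sigma$, if $(\mu_k)$ converges, its limit is $\lambda_1$, $\lambda_n$ or $\sigma\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
We drop the index $k$ and write $\delta=\mu/\sigma-\mu$.
\begin{itemize}
\item[(a)] Complete $r$ to an orthonormal basis of $P$. In this basis the matrix of $A-\mu I$ on $P$ is symmetric, its first entry is $0$, and its eigenvalues are $\lambda_1-\mu$ and $\lambda_n-\mu$. Its trace and determinant thus give
\begin{equation}\label{B}
B=\begin{pmatrix}0&\omega\\ \omega&2(\gamma-\mu)\end{pmatrix},\qquad \omega^2=(\lambda_n-\mu)(\mu-\lambda_1).
\end{equation}
By \eqref{power}, $s\,r_{k+1}$ is the first column of $\delta I-B$, namely $z=(\delta,-\omega)^\top$. Therefore $s^2=\delta^2+\omega^2$, and
\[
s^2(\mu_{k+1}-\mu)=z^\top Bz=-2\delta\omega^2+2(\gamma-\mu)\omega^2=-2\Big(\frac\mu\sigma-\gamma\Big)\omega^2 .
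\]
This is \eqref{rec}, and the sign of $\mu_{k+1}-\mu$ can be read from it.

\item[(b)] Dividing \eqref{rec} by $\sigma$ and subtracting $\gamma$ gives \eqref{rec2}, whose bracket is negative exactly when \eqref{side1} holds. With $p=\mu-\lambda_1$ and $q=\lambda_n-\mu$, so that $pq=\omega^2$, the left-hand side of \eqref{side2} is
\[
\frac{(p+\delta)^2}p+\frac{(q-\delta)^2}q=(p+q)\Big(1+\frac{\delta^2}{pq}\Big)=(\lambda_n-\lambda_1)\frac{s^2}{\omega^2},
\]
which proves the equivalence. If $\sigma=1$ and $\lambda_1<\mu<\lambda_n$, then $\delta=0$, $s^2=\omega^2>0$, and the bracket equals $-1$. So $\mu_{k+1}=2\gamma-\mu$ is again in $(\lambda_1,\lambda_n)$, and we conclude by induction.

\item[(c)] If $\sigma\gamma\ge\lambda_n$, the bounded sequence $(\mu_k)$ is nondecreasing by \eqref{rec}, so it converges. Now let $\sigma$ be arbitrary and let $\mu_k\to L$. Since $s_k^2=\delta^2+\omega^2$ is a polynomial in $\mu_k$, it is bounded, and $s_k^2(\mu_{k+1}-\mu_k)\to0$. By \eqref{rec}, $(L/\sigma-\gamma)(\lambda_n-L)(L-\lambda_1)=0$.
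\end{itemize}
\end{proof}

The proof has a geometric reading. The coordinates of $r_k$ and $r_{k+1}$ are $(1,0)$ and $(\delta,-\omega)/s$, so $\omega^2/s^2$ is the squared sine of the angle between these vectors. Thus \eqref{rec2} states that
\begin{equation}\label{angle}
\mu_{k+1}-\sigma\gamma=\Big(1-\frac2\sigma\sin^2\angle(r_k,r_{k+1})\Big)(\mu_k-\sigma\gamma).
\end{equation}
When $\sigma=1$, consecutive residuals are orthogonal and we recover the zigzag. When $\sigma>1$, the factor lies in $(-1,1]$ whatever the angle.

\begin{remark}[Arbitrary residuals]
Let $r_k\in\R^n$ be any unit vector that is not an eigenvector. The plane ${\rm span}\{r_k,Ar_k\}$ contains $r_{k+1}$, so the computation of $\mu_{k+1}$ involves only the compression of $A$ to this plane, which is the $2\times2$ Lanczos matrix. The same proof then gives \eqref{rec}, \eqref{rec2} and the crossing criteria at step $k$, with $\lambda_1,\lambda_n$ replaced by the two Ritz values and $\gamma$ by their mean.
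\end{remark}

\section{Further results on convergence}\label{sec:further}

\subsection{The exact range for the Rayleigh quotients}

The discussion following \cite[Theorem 5.5]{CKRS} leaves open whether the quotients converge for values of $\sigma$ below the bound in (c). Formula \eqref{angle} answers this. Define
\[
\sigma_0=\frac{\lambda_1\lambda_n}{\gamma^2}=\frac{4\lambda_1\lambda_n}{(\lambda_1+\lambda_n)^2}\in(0,1).
\]
We claim no priority for the thresholds $\sigma_0$ and $1$ below. We recall them from the work of Haycroft et al.\ \cite{HPWZ08,HPWZ09}, where convergence for $\sigma<\sigma_0$ and for $\sigma>1$ is obtained, in any dimension, from a monotone design criterion. Our argument does not use that work.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{itemize}
\item[(a)] If $\sigma\le\sigma_0$ or $\sigma>1$, then $(\mu_k)$ converges.
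\item[(b)] If $(\mu_k)$ converges and no $r_k$ is an eigenvector, the limit is the point of $[\lambda_1,\lambda_n]$ nearest to $\sigma\gamma$.
\item[(c)] If $\sigma_0<\sigma\le1$, then $(\mu_k)$ converges only if it is eventually constant. This happens for at most countably many values of $\mu_0$.
\end{itemize}
\end{corollary}

\begin{proof}
Put $d_k=\mu_k-\sigma\gamma$, and write \eqref{angle} as $d_{k+1}=c_kd_k$, where $c_k=1-2\omega^2/(\sigma s^2)\le1$. Substituting $s^2=(1/\sigma-1)^2\mu^2+\omega^2$ and $\omega^2=2\gamma\mu-\mu^2-\sigma_0\gamma^2$ gives
\begin{equation}\label{ck}
\frac{\sigma s^2}2(1+c_k)=\sigma s^2-\omega^2=\frac{1-\sigma}\sigma\Big[d_k^2+\sigma\gamma^2(\sigma_0-\sigma)\Big].
\end{equation}
\begin{itemize}
\item[(a)] If $\sigma>1$, then $c_k\ge1-2/\sigma>-1$. If $\sigma\le\sigma_0$, then $c_k\ge-1$ by \eqref{ck}. In both cases $|d_k|$ is nonincreasing, with some limit $\ell$, and we may assume $\ell>0$. Then $|c_k|\to1$. Moreover $c_k$ stays away from $-1$: in the second case this follows from \eqref{ck}, because $d_k^2\ge\ell^2$ and $s_k$ is bounded. Hence $c_k\to1$, so $d_k$ eventually has constant sign and converges.

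\item[(b)] The limit cannot be $\lambda_1$ when $\lambda_1<\sigma\gamma$, since by Theorem~\ref{thm:main}(a) the numbers $\mu_k>\lambda_1$ would eventually increase. Likewise it cannot be $\lambda_n$ when $\lambda_n>\sigma\gamma$. Theorem~\ref{thm:main}(c) gives the claim.

\item[(c)] Suppose that $(\mu_k)$ converges. If some $r_k$ is an eigenvector, the sequence is constant from there on. Otherwise $d_k\to0$ by (b), because $\lambda_1<\sigma_0\gamma<\sigma\gamma<\lambda_n$. For large $k$, \eqref{ck} then gives $c_k\le-1$, so $|d_k|$ is eventually nondecreasing and must vanish.

Finally, \eqref{rec} reads $\mu_{k+1}=F(\mu_k)$ for a rational function $F$. It is not constant: it fixes $\lambda_1$ and $\lambda_n$ if $\sigma\ne1$, and it is a reflection if $\sigma=1$. Thus the set $\{\lambda_1,\lambda_n,\sigma\gamma\}$ has only countably many iterated preimages.
\end{itemize}
\end{proof}

\subsection{Convergence of the iterates}

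The constant $\sigma_0$ also governs the only other theorem stated in \cite{CKRS}. This is the rate of relaxed MR, \cite[Theorem 3.2]{CKRS}, which is quoted there from \cite{MMT}. For completeness we derive it by the classical argument of Diaz and Metcalf \cite{DM}; nothing in this subsection is new.

Let $g=g_k$ be any nonzero vector of $\R^n$. The matrix $(\lambda_nI-A)(A-\lambda_1I)$ is positive semidefinite, so
\[
2\gamma\,g^\top Ag\ge\|Ag\|_2^2+\lambda_1\lambda_n\|g\|_2^2\ge2\sqrt{\lambda_1\lambda_n}\,\|Ag\|_2\|g\|_2 .
\]
With the MR steplength it follows that
\[
\|g-\sigma\alpha_kAg\|_2^2=\|g\|_2^2-\sigma(2-\sigma)\frac{(g^\top Ag)^2}{\|Ag\|_2^2}\le\big(1-\sigma(2-\sigma)\sigma_0\big)\|g\|_2^2,
\]
which is the stated rate. An accelerated step of \cite[Algorithms 1 and 2]{CKRS} minimizes $\|g_{k+1}\|_2$ over a set of updates containing the relaxed MR step, so it satisfies the same bound. Hence both algorithms converge linearly to $A^{-1}b$.

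\begin{thebibliography}{99}

\bibitem{Akaike} H.~Akaike, \emph{On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method}, Ann. Inst. Statist. Math., 11 (1959).

\bibitem{CKRS} J.-P.~Chehab, G.~Kemlin, M.~Raydan, and Y.~Saad, \emph{Eigenvector-based acceleration strategies for gradient-type methods}, arXiv:2601.11145, 2026.

\bibitem{DM} J.~B.~Diaz and F.~T.~Metcalf, \emph{Stronger forms of a class of inequalities of G.~P\'olya--G.~Szeg\H{o}, and L.~V.~Kantorovich}, Bull. Amer. Math. Soc., 69 (1963), pp.~415--418.

\bibitem{HPWZ08} R.~Haycroft, L.~Pronzato, H.~P.~Wynn, and A.~A.~Zhigljavsky, \emph{Optimal experimental design and quadratic optimization}, Tatra Mt. Math. Publ., 39 (2008), pp.~115--123.

\bibitem{HPWZ09} R.~Haycroft, L.~Pronzato, H.~P.~Wynn, and A.~A.~Zhigljavsky, \emph{Studying convergence of gradient algorithms via optimal experimental design theory}, in Optimal Design and Related Areas in Optimization and Statistics, Springer, 2009; HAL hal-00358757.

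\bibitem{MMT} L.~MacDonald, R.~Murray, and R.~Tappenden, \emph{On a family of relaxed gradient descent methods for strictly convex quadratic minimization}, Comput. Optim. Appl., 2025.

\bibitem{PWZ00} L.~Pronzato, H.~P.~Wynn, and A.~A.~Zhigljavsky, \emph{Dynamical Search}, Chapman \& Hall/CRC, 2000.

\bibitem{PWZ06} L.~Pronzato, H.~P.~Wynn, and A.~A.~Zhigljavsky, \emph{Asymptotic behaviour of a family of gradient algorithms in $\R^d$ and Hilbert spaces}, Math. Program., 107 (2006), pp.~409--438; arXiv:0802.4382.

\bibitem{RS} M.~Raydan and B.~F.~Svaiter, \emph{Relaxed steepest descent and Cauchy--Barzilai--Borwein method}, Comput. Optim. Appl., 21 (2002), pp.~155--167.

\bibitem{Saad} Y.~Saad, \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed., SIAM, 2003.

\end{thebibliography}

\end{document}
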